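# Rate-optimal Bayes factor consistency in regression with heteroscedastic non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayes factor between a linear and a partially linear regression model when it is computed from the homoscedastic Gaussian likelihood, although the errors may be heteroscedastic and non-Gaussian. We assume i.i.d. observations, a regular bounded design, and centred errors with bounded conditional fourth moments. We construct one prior on the $q$-variate nonparametric component for which the Bayes factor is uniformly consistent under the linear model. It is also uniformly consistent against Hölder alternatives of every smoothness $s>q/4$ at the adaptive minimax separation rate $(\sqrt{\log\log n}/n)^{2s/(4s+q)}$. The prior does not depend on the sample size, the design, the error law or $s$. It is carried by functions of constant absolute value, which makes the marginal likelihood studentize itself. We also prove that, for $s>q/2$, every prior whose posterior contracts at the minimax rate over a Hölder ball in the Gaussian model gives an inconsistent Bayes factor for some design and some heteroscedastic Gaussian errors. This obstruction disappears if the contraction rate is inflated by any diverging factor.

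*Keywords*: Adaptive testing, Bayes factor, Heteroscedasticity, Misspecification, Partially linear models, Rate of contraction

## 1 Introduction

Let $(d_i,x_i,y_i)$, $i\le n$, be i.i.d., with $d_i\in[-1,1]^p$ and $x_i\in[0,1]^q$, and put $z_i=(1,d_i^t)^t$. Consider the two candidate models
$$\mathcal M_0:\ y_i\sim\mathcal N(z_i^t\gamma,\sigma^2),\qquad \mathcal M_1:\ y_i\sim\mathcal N(z_i^t\gamma+f(x_i),\sigma^2).\tag{1.1}$$
Write $\theta=(\gamma,\sigma)$ and $\lambda=(\theta,f)$, and let $p_\theta$ and $p_\lambda=p_{\theta,f}$ be the likelihoods given the covariates. For priors $\pi_0,\pi_1$ that do not depend on $n$, the Bayes factor is
$$B_{01}=\frac1{B_{10}}=\frac{m_0}{m_1},\qquad m_0=\int p_\theta\,d\pi_0,\quad m_1=\int p_\lambda\,d\pi_1 .$$
It is consistent if it tends in probability to infinity when the regression function is linear, and to zero otherwise.

Ghosal et al. (2008) and McVinish et al. (2009) proved consistency against nonparametric alternatives for densities, and Choi et al. (2009) treated (1.1) with a trigonometric prior. Rousseau and Choi (2012; see also Choi and Rousseau, 2015) gave general conditions for uniform consistency in (1.1), against alternatives at a fixed distance from the null. Chib and Kuffner (2016) review the subject, and Wu et al. (2026) develop Gaussian process Bayes factors for nonlinear effects.

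These consistency theorems assume that one of the two models generates the data. A lack-of-fit test, however, asks about the regression function, and the error model in (1.1) is a convenience. Results that allow misspecification, such as Walker et al. (2004) and Chatterjee et al. (2020), compare Kullback–Leibler distances to the two models. They are inconclusive under a linear regression function, where the two distances are equal. Grünwald and van Ommen (2017) showed by simulation that heteroscedasticity can make Bayes factors select ever larger linear models.

Frequentist tests achieve much more. Those of Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) allow heteroscedasticity of unknown form, through variance estimation and resampling. They detect alternatives of unknown smoothness $s$ at distance of order
$$\rho_n(s)=\big(\sqrt{\log\log n}/n\big)^{2s/(4s+q)},$$
the optimal adaptive rate of Spokoiny (1996). The second test does so for all $s>q/4$.

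We show that the ordinary Bayes factor for (1.1), with a suitable prior, has both properties. No variance function is modelled or estimated, and the likelihood is not tempered. The design density and the conditional variance may be discontinuous, and the variance may vanish on part of the design space. The prior mixes Haar series with random signs. Random-sign priors are Ingster's device for minimax lower bounds (Ingster and Suslina, 2003). Our observation is that, when $|f|$ is constant, the Gaussian marginal likelihood supplies the correct centring and variance for the underlying quadratic statistic, whatever the error law.

Section 2 gives general bounds on the Bayes factor. Section 3 defines the prior and states the main results, Theorem 1 under the alternative and Theorem 2 under the null. It then shows that priors which are rate-optimal for estimation at a smoothness $s>q/2$ fail under heteroscedasticity. Section 4 is a discussion, and Theorem 2 is proved in Section 5.

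## 2 General results

Let $\mu$ be the law of $(d,x)$. Following Rousseau and Choi (2012), we measure squared distance to the null by
$$H(f)=\min_\gamma E_\mu\{f(x)-z^t\gamma\}^2 .$$

**Assumption A1.** The density $g$ of $x$ is bounded away from $0$ and $\infty$ on $[0,1]^q$, and $\operatorname{Cov}(d)$ is positive definite. If a combination $\beta^td$ is almost surely a function of $x$, that function has a $C^\infty$ version on $[0,1]^q$.

The last requirement is automatic when $E\operatorname{Cov}(d\mid x)$ is positive definite. It also allows $d=x$ and polynomial null models.

**Assumption A2.** $\pi_1=\pi_p\otimes\pi_f$, and the priors $\pi_0,\pi_p$ on $\theta$ have bounded, continuous, positive densities on $\mathbb R^{p+1}\times(0,\infty)$.

For $A\ge1$, let $\mathcal P(A)$ be the set of laws with design $\mu$ and $y=z^t\gamma_0+f_0(x)+\varepsilon$, where $|\gamma_0|\le A$, $\|f_0\|_\infty\le A$ and
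$$E(\varepsilon\mid d,x)=0,\qquad E(\varepsilon^4\mid d,x)\le A,\qquad E\varepsilon^2\ge 1/A .$$
The conditional law of $\varepsilon$ is otherwise arbitrary. The null class $\mathcal P_0(A)$ is the subset with $f_0=0$. The alternative class $\mathcal P_1(A,s,\rho)$ is the subset with $\|f_0\|_{C^s}\le A$ and $H(f_0)\ge\rho^2$, where $\|\cdot\|_{C^s}$ is the Hölder norm.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. In vector expressions a function stands for its values at the design points. The matrix $Z$ has rows $z_i^t$. Constants, $\lesssim$, $\asymp$, $O_P$ and $o_P$ are uniform over the class of laws considered, and may depend on $A,\mu,s$ and the priors. Put
$$\mathrm{RSS}(f)=\min_\gamma|y-f-Z\gamma|^2,\qquad R(f)=\{\mathrm{RSS}(0)/\mathrm{RSS}(f)\}^{(n-p-2)/2}.$$
Let $\gamma_*$ minimize $E(y-z^t\gamma)^2$, with minimum $\sigma_*^2$. Let $\Theta_n$ be the ball of radius $n^{-1/2}$ around $\theta_*=(\gamma_*,\sigma_*)$, and let $\operatorname{av}$ denote the Lebesgue average over $\Theta_n$.

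**Lemma 1.** *Under A1 and A2, the following hold uniformly over $\mathcal P(A)$.*

*(a) With probability tending to one, $B_{10}\lesssim\int R(f)\,d\pi_f(f)$.*

*(b) Suppose $\pi_f\ge wQ$, where the number $w>0$ and the probability measure $Q$ may depend on $n$ and on the true law. Put $L(\theta)=\int (p_{\theta,f}/p_\theta)\,dQ(f)$. Then*
$$\log B_{10}\ge\log w+\operatorname{av}\log L(\theta)-O_P(1).$$

*Proof.* Integration over $\gamma$ and then $\sigma$ gives
$$I(f):=\int p_{\theta,f}\,d\theta=c_n\det(Z^tZ)^{-1/2}\,\mathrm{RSS}(f)^{-(n-p-2)/2}.$$
Under the density $p_{\theta,f}/I(f)$, the variable $\mathrm{RSS}(f)/\sigma^2$ is $\chi^2_{n-p-2}$. Given $\sigma$, the vector $\gamma$ is normal around its least squares estimate, with covariance $\sigma^2(Z^tZ)^{-1}$.

By Chebyshev's inequality, $Z^tZ/n\to Ezz^t$ in probability, and the maximum likelihood estimate in $\mathcal M_0$ satisfies $\hat\theta=\theta_*+O_P(n^{-1/2})$. Since $\theta_*$ ranges over a compact set, A2 gives $m_0\asymp I(0)$ with probability tending to one. As $\pi_p$ has a bounded density, (a) follows.

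For (b), Laplace's method gives
$$I(0)/p_{\hat\theta}\asymp n^{-(p+1)/2}\int_0^\infty u^{p+1-n}e^{-n(u^{-2}-1)/2}\,du\asymp n^{-(p+2)/2}.$$
Moreover, uniformly on $\Theta_n$,
$$\log\frac{p_{\hat\theta}}{p_\theta}=\frac n2\Big(\frac{\hat\sigma^2}{\sigma^2}-1-\log\frac{\hat\sigma^2}{\sigma^2}\Big)+\frac{|Z(\hat\gamma-\gamma)|^2}{2\sigma^2}=O_P(1).\tag{2.1}$$
Finally, $m_1\gtrsim w\,n^{-(p+2)/2}(\inf_{\Theta_n}p_\theta)\operatorname{av}L$, and Jensen's inequality concludes. □

**Lemma 2.** *Assume A1 and A2. Let $\pi_f=\sum_iw_iQ_i$, where each $Q_i$ is carried by finitely many bounded functions with $H(f)>0$. Suppose there are constants $c_i>0$ with $\sum_i w_ic_i<\infty$ and*
$$\sup_ic_i^{-1}\int R\,dQ_i=O_P(1)\quad\text{over }\mathcal P_0(A).$$
*Then $B_{10}=o_P(1)$ uniformly over $\mathcal P_0(A)$.*

*Proof.* For fixed bounded $f$ we have $\mathrm{RSS}(f)/n=E\varepsilon^2+H(f)+o_P(1)$. Hence $R(f)=o_P(1)$ if $H(f)>0$. By Lemma 1(a), $B_{10}\le o_P(1)+O_P(1)\sum_{i>N}w_ic_i$ for every $N$, and the $O_P(1)$ term does not depend on $N$. □

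We record one more fact about the null. Let $\mathcal V$ be a linear space of functions, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathcal V$ and the columns of $Z$. Then
$$\mathrm{RSS}(0)\le|\varepsilon|^2,\qquad \mathrm{RSS}(f)\ge|\varepsilon|^2-|\Pi\varepsilon|^2\quad(f\in\mathcal V).\tag{2.2}$$
Given the design, the mean and variance of $|\Pi\varepsilon|^2$ are both $\lesssim\operatorname{rank}\Pi$, by the fourth moment bound.

## 3 Application to the partially linear model

Bisect $[0,1]^q$ repeatedly, taking the coordinates in cyclic order. Level $j\ge0$ has $K=2^j$ cells, of volume $1/K$ and diameter $\lesssim K^{-1/q}$. Let $\psi_{jk}$ equal $1$ on one child of the $k$th cell, $-1$ on the other child, and $0$ elsewhere. The functions $\sqrt K\psi_{jk}$, together with the constant $1$, form an orthonormal Haar basis. The squared norm of the level $j$ component of a function $h$ is
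$$e_j(h)=K\sum_k\Big(\int h\psi_{jk}\Big)^2 .$$

For $j,l\ge0$, let $Q_{jl}$ be the law of
$$f=a_{jl}\sum_{k=1}^{K}\omega_k\psi_{jk},\qquad a_{jl}=\frac{2^{-l-j/4}}{j+1},\tag{3.1}$$
where the $\omega_k$ are independent uniform signs. Thus $|f(x)|=a_{jl}$ for all $x$. Our prior is
$$\pi^*=\sum_{j,l}w_{jl}Q_{jl},\qquad w_{jl}\propto(j+1)^{-4}(l+1)^{-2}.$$

The signs can be integrated out. Write $F=\log\cosh$, $a=a_{jl}$, $b=a/\sigma^2$ and $r_i=y_i-z_i^t\gamma$. For $Q=Q_{jl}$,
$$\log L(\theta)=\sum_kF(bS_k)-\tfrac12nb^2\sigma^2,\qquad S_k=\sum_i\psi_{jk}(x_i)r_i .\tag{3.2}$$
From now on $\ell=\log\log n$.

### 3.1 Consistency under the alternative

**Theorem 1.** *Assume A1 and A2 with $\pi_f=\pi^*$, and let $A\ge1$.*

*(i) For every $s>q/4$ there is $M<\infty$ such that*
$$\sup_{P\in\mathcal P_1(A,s,M\rho_n(s))}P\,[B_{01}>1/\log n]\to0 .$$

*(ii) Let $\|f\|_\infty\le A$ and $H(f)>0$. There are $M,c>0$ such that, whenever $M\sqrt{\ell/n}\le\eta_n\le1$, we have $P[B_{01}>e^{-cn\eta_n^2}]\to0$ uniformly over the laws in $\mathcal P(A)$ with $f_0=\eta_nf$.*

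Part (ii) requires no smoothness. With $\eta_n=1$ it gives exponential consistency at each fixed bounded alternative.

*Proof.* Write $H=H(f_0)$, $\Delta_0=f_0(x)-z^t(\gamma_*-\gamma_0)$ and $h=g\,E(\Delta_0\mid x)$. Since $\Delta_0$ is orthogonal to $z$,
$$\int h=0,\qquad\int hf_0=H,\qquad\|h\|_2\lesssim\sqrt H .$$
We first prove (i). The constants below do not depend on $M\ge1$.

*Step 1: one level carries enough signal.* Histograms suffice here for every $s$, an idea due to Ingster (see Arias-Castro et al., 2018).

Write $\gamma_*-\gamma_0=(\alpha,\beta'+\beta'')$, with $\beta'$ in the kernel of $E\operatorname{Cov}(d\mid x)$ and $\beta''$ orthogonal to it. By A1, $\tilde f=f_0-\alpha-\beta'^td$ is a function of $x$ with $\|\tilde f\|_{C^s}\lesssim1$. Also $\Delta_0=\tilde f-\beta''^td$ and $H\ge E\operatorname{Var}(\Delta_0\mid x)\gtrsim|\beta''|^2$. Hence $\|\tilde f\|_2\lesssim\sqrt H$ and $\int h\tilde f=H$.

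Approximate $\tilde f$ by its Taylor polynomials on cubes of side $\asymp\delta\le1$. Equivalence of norms on polynomials gives
$$\|\tilde f\|_\infty\lesssim\delta^{-q/2}\sqrt H+\delta^s,\qquad\|\nabla\tilde f\|_2\lesssim\delta^{-1}\sqrt H+\delta^{s-1}\quad(\text{if }s>1).$$
The first bound, with $\delta\asymp H^{1/(2s+q)}$, yields
$$\|h\|_\infty\lesssim H^{s/(2s+q)}.\tag{3.3}$$

Let $E_J$ denote Lebesgue averaging over the cells of level $J$. We have
$$\|\tilde f-E_J\tilde f\|_2\lesssim\sqrt H\,\big(2^{-J/q}H^{-1/(2s)}\big)^{\min(s,1)}.$$
For $s\le1$ this is the Hölder condition. For $s>1$ it follows from Poincaré's inequality and the gradient bound with $\delta\asymp H^{1/(2s)}$.

We can therefore choose $J\ge1$ with $2^J\asymp H^{-q/(2s)}$ and $\int hE_J\tilde f\ge H/2$. By Cauchy–Schwarz, $\sum_{j<J}e_j(h)=\|E_Jh\|_2^2\gtrsim H$. So some $j<J$ satisfies $e_j(h)\gtrsim2^{-(J-j)/4}H$. Fix this $j$, put $K=2^j$, and note that
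$$N:=nH2^{-J/2}\asymp nH^{(4s+q)/(4s)}\gtrsim M^2\sqrt\ell .$$

For $\theta\in\Theta_n$ let $h_\theta=g\,E(y-z^t\gamma\mid x)$. Then $\|h_\theta-h\|_\infty\lesssim n^{-1/2}$, while $ne_j(h)\to\infty$. Thus (3.3) holds for $h_\theta$ too, and
$$\xi:=ne_j(h_\theta)/\sqrt K\gtrsim2^{(J-j)/4}N.\tag{3.4}$$

*Step 2: choice of amplitude.* Since $s>q/4$, we have $K\le2^J\lesssim n^{1-c}$ for some $c>0$. Hence there is $l\lesssim\log n$ such that $a=a_{jl}$ satisfies
$$\nu:=na^2/\sqrt K\in[\sqrt\ell,4\sqrt\ell].$$
For this choice, $\log w_{jl}\ge-6\ell-C$.

Put $\bar S_k=ES_k=n\int h_\theta\psi_{jk}$ and $G=\sum_kF(b\bar S_k)$. We have $a^2\sum_k\bar S_k^2=\nu\xi$ and $F(u)\gtrsim u^2/(1+|u|)$, so
$$G\gtrsim\frac{\nu\xi}{1+a\max_k|\bar S_k|}.$$
If $\xi\ge\nu^4$, this gives $G\gtrsim\sqrt{\nu\xi}\ge\nu^{5/2}$.

If $\xi<\nu^4$, then (3.4) bounds $N$ and $2^{J-j}$ by powers of $\ell$, so $H\le n^{-c}$ for some $c>0$. By (3.3),
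$$a^2\max_k\bar S_k^2\lesssim\nu nK^{-3/2}H^{2s/(2s+q)}\asymp\nu\,2^{3(J-j)/2}N\,H^{\frac q{2s}-\frac q{2s+q}}\to0,$$
and hence $G\gtrsim\nu\xi\gtrsim\nu N$. In both cases, for large $n$ and all $\theta\in\Theta_n$,
$$G\gtrsim M^2\nu^2.\tag{3.5}$$

*Step 3: mean and variance of (3.2).* For real $u,v$ and $\tau=\tanh u$, Taylor's formula and $F^{(4)}\ge-2$ give
$$F(u+v)\ge F(u)+\tau v+\tfrac12(1-\tau^2)v^2-\tfrac13|\tau||v|^3-\tfrac1{12}v^4 .$$
By Young's inequality and $\tau^4\le\tau^2\le2F(u)$,
$$F(u+v)\ge\tfrac12F(u)+\tau v+\tfrac12v^2-v^4 .$$
Apply this with $u=b\bar S_k$ and $v=b(S_k-\bar S_k)$.

Because $\sum_k\psi_{jk}^2=1$, we have $\sum_k\operatorname{Var}S_k=nEr_1^2-\sum_k\bar S_k^2/n$. Furthermore,
$$|Er_1^2-\sigma^2|\lesssim n^{-1/2},\qquad \sum_k\bar S_k^2\lesssim n^2/K,\qquad E(S_k-\bar S_k)^4\lesssim n^2/K^2 .$$
It follows that
$$E\log L\ge G/2-C\big(a^2\sqrt n+a^2n/K+a^4n^2/K\big)\ge G/2-C'\nu^2 .$$

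Let $S_k^{(i)}$ be $S_k$ without observation $i$. Deleting this observation changes $\sum_kF(bS_k)$ by at most $b|r_i||\tanh(bS_k^{(i)})|+b^2r_i^2/2$, where $k$ is the cell of $x_i$. Also $E\tanh^2(bS_k^{(i)})\lesssim F(b\bar S_k)+a^2n/K$ for each fixed $k$. The Efron–Stein inequality gives
$$\operatorname{Var}\log L\lesssim\frac{na^2}K(G+na^2)+na^4\lesssim\nu G+\nu^2 .$$

For large $M$, (3.5) now shows that $\log L$ has mean at least $G/4$ and standard deviation $\lesssim G/\sqrt\nu$. By Fubini's theorem and Markov's inequality,
$$\operatorname{av}\log L\ge\operatorname{av}G/8\gtrsim M^2\ell$$
with probability tending to one. Lemma 1(b) proves (i).

For (ii), write $h=\eta_nh_1$, where $h_1$ depends only on $f$ and $\mu$. It is nonzero and has integral zero. So there are a level $j$ and signs $\omega_k$ such that $\psi=\sum_k\omega_k\psi_{jk}$ satisfies $c_1:=\int h_1\psi>0$.

Choose $a=a_{jl}\asymp\eta_n$ with $a\le c_1\eta_n/2$. Let $Q$ be the point mass at $a\psi$, whose prior weight is $\gtrsim e^{-2\ell}$. Then $\sigma^2\log L=a\sum_i\psi(x_i)r_i-na^2/2$ has mean $\gtrsim n\eta_n^2$ and standard deviation $\lesssim\sqrt n\,\eta_n$. Lemma 1(b) concludes. □

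**Remark 1.** No test adapts at a faster rate. Here is the argument of Spokoiny (1996) in the present model. Let $x$ be uniform, $d$ independent of $x$ and the errors $\mathcal N(0,1)$, and fix $q/4<s_1<s_2$.

There are $N\asymp\log n$ integers $m$ such that $2^{-ms}=\rho_n(s)$ for some $s\in[s_1,s_2]$. Choose one uniformly. Let $f$ be a random-sign sum of the smooth compactly supported orthonormal wavelets of resolution $m$ inside the cube, scaled so that $\|f\|_2=c\rho_n(s)$. Then $\|f\|_{C^s}\lesssim c$, $H(f)=c^2\rho_n(s)^2$ and $n\|f\|_\infty^4\to0$.

If $f'$ is an independent copy of $f$, the mixture likelihood ratio has second moment
$$E\Big(\int e^{ff'}\Big)^n\le(1+o(1))\,Ee^{n\int ff'}\le(1+o(1))\big(1+N^{-1}e^{Cc^4\ell}\big).$$
This tends to one for small $c$. So no test separates $f_0=0$ uniformly from $\bigcup_{s\in[s_1,s_2]}\mathcal P_1(A,s,c\rho_n(s))$.

### 3.2 Consistency under the null

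**Theorem 2.** *Assume A1 and A2 with $\pi_f=\pi^*$. For all $A\ge1$ and $\epsilon>0$,*
$$\sup_{P\in\mathcal P_0(A)}P\,[B_{10}>\epsilon]\to0 .$$

The proof is given in Section 5.

**Remark 2.** The idea is as follows. Evaluate (3.2) at $\gamma=\gamma_0$ and $\sigma^2=|\varepsilon|^2/n$. Its leading terms are
$$\frac{b^2}2\Big(\sum_kS_k^2-\sum_i\varepsilon_i^2\Big)-\frac{b^4}{12}\sum_kS_k^4 .$$
Since $|f|$ is constant, the diagonal terms in the bracket cancel exactly. What remains is a statistic $U$ that is centred under every error law. When cells contain many observations, $\sum_kS_k^4/12$ estimates $\operatorname{Var}(U)/8$. The expression is then close to $(b^2/2)U-(b^2/2)^2\operatorname{Var}(U)/2$, a Gaussian log likelihood ratio with the correct variance. The mechanism is related to the self-normalization of Efron (1969).

The constant modulus cannot simply be dropped.

**Proposition 1.** *In (3.1), replace the signs by i.i.d. copies of a bounded symmetric variable $\omega$ with $E\omega^2=1$ and $\kappa=\operatorname{Var}(\omega^2)>0$. Assume A1 and A2, with $g$ continuous and $\int g^2>1+2/\kappa$. If $f_0=0$ and the errors are conditionally $\mathcal N(0,1/g(x))$, then $B_{01}\to0$ in probability.*

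*Proof.* Here $\sigma_*=1$. Fix a small $t_1>0$ and choose $(j,l)$ with $K\asymp\sqrt n$ and $t=na^2/K\in[t_1,4t_1]$. Let $n_k$ be the number of observations in cell $k$. Then $\log L=\sum_k\Phi(bS_k,a^2n_k/(2\sigma^2))$, where, for $Y\ge0$,
$$\Phi(X,Y)=\log Ee^{\omega X-\omega^2Y}=\frac{X^2}2-Y+\frac\kappa2(Y^2-X^2Y)+\frac{\kappa-2}{24}X^4+O(X^6+Y^3).$$
Uniformly in $k$ and $\theta\in\Theta_n$, the joint moments of the two arguments approach those of $(\mathcal N(0,t),\,tg_k/2)$, where $g_k$ is the average of $g$ on cell $k$. Hence
$$K^{-1}E\log L=\frac{t^2}8\Big\{\kappa\Big(\int g^2-1\Big)-2\Big\}+O(t^3)+o(1).$$
For small $t_1$ this is bounded below by a positive constant. Since $\Phi$ is Lipschitz, Efron–Stein gives $\operatorname{Var}\log L\lesssim K$. Lemma 1(b) concludes. □

### 3.3 Gaussian process priors and other priors optimal for estimation

Fix a design $\mu_0$ satisfying A1, a value $\theta_0=(\gamma_0,\sigma_0)$ and a Hölder ball $\mathcal C=\{\|f\|_{C^s}\le L_0\}$ with $s>q/2$ and $L_0>0$. Put $u_n=n^{-s/(2s+q)}$ and
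$$D(\lambda,f_0)^2=E_{\mu_0}\{z^t(\gamma-\gamma_0)+f(x)-f_0(x)\}^2+(\sigma-\sigma_0)^2 .$$
Let $E_{f_0}$ refer to the correctly specified Gaussian model with design $\mu_0$ and parameter $(\theta_0,f_0)$. The posterior contracts at the minimax rate if, for some $M$,
$$\sup_{f_0\in\mathcal C}E_{f_0}\,\pi_1[D(\lambda,f_0)>Mu_n\mid\text{data}]\to0.\tag{3.6}$$

We first show that (3.6) forces the usual prior mass condition. The proof iterates the standard bounds on a marginal likelihood (Ghosal et al., 2000; Castillo, 2008).

**Lemma 3.** *If a prior $\pi_1$ not depending on $n$ satisfies (3.6), then for some $C$ and all large $n$,*
$$\inf_{f_0\in\mathcal C}\pi_1[D(\lambda,f_0)\le Cu_n]\ge e^{-Cnu_n^2}.\tag{3.7}$$

*Proof.* Let $\mathcal B_n=\{D(\lambda,f_0)\le2Mu_n\}$ and $J_n=m_1/p_{\theta_0,f_0}$. Choose $n_0$ so that the supremum in (3.6) is at most $1/8$ for $n\ge n_0$, and so that $\sigma\ge\sigma_0/2$ on $\mathcal B_{n_0}$.

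Let $n\ge2n_0$. By Markov's inequality, each of the events
$$\pi_1[\mathcal B_n\mid\text{data}]\ge\tfrac12,\qquad\int_{\mathcal B_n}\frac{p_\lambda}{p_{\theta_0,f_0}}\,d\pi_1\le4\pi_1(\mathcal B_n)$$
has probability at least $3/4$. Together they give $J_n\le8\pi_1(\mathcal B_n)$.

The negative part of a log likelihood ratio has mean at most one plus the Kullback–Leibler divergence. On $\mathcal B_{\lceil n/2\rceil}$ this is $\lesssim nu_n^2$. By the inequalities of Jensen and Markov, $J_n\ge e^{-Cnu_n^2}\pi_1(\mathcal B_{\lceil n/2\rceil})$ with probability at least $3/4$. The three events intersect, so
$$\pi_1(\mathcal B_n)\ge\tfrac18e^{-Cnu_n^2}\pi_1(\mathcal B_{\lceil n/2\rceil}).$$
Since $nu_n^2$ is a positive power of $n$, iteration gives $\pi_1(\mathcal B_n)\ge e^{-C'nu_n^2}\pi_1(\mathcal B_{2n_0})$.

By the choice of $n_0$, $\pi_1[D(\lambda,f_0)\le Mu_{2n_0}]>0$ for each $f_0\in\mathcal C$. A finite $Mu_{2n_0}$-net of $\mathcal C$ in supremum norm then bounds $\pi_1(\mathcal B_{2n_0})$ below, uniformly in $f_0$. □

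**Theorem 3.** *Let $s>q/2$. Let $\pi_0,\pi_1$ be any proper priors such that (3.6), or only (3.7), holds. For every $\epsilon>0$ there is a smooth positive density $g$ with the following property. If $x$ has density $g$, the law of $d$ given $x$ is as under $\mu_0$, and*
$$y\mid d,x\sim\mathcal N\big(z^t\gamma_0,\ \sigma_0^2/g(x)\big),$$
*then $\liminf_nP[B_{01}\le e^{-nu_n^2}]\ge1-\epsilon$.*

*Proof.* For small $\delta>0$, take a smooth density with $\delta^{2s}\le g\le3$ that equals $\delta^{2s}$ on $[0,\frac12]\times[0,1]^{q-1}$. Let $\mu$ be the resulting design and put $v=\sigma_0^2/g$. Then $\theta_*=\theta_0$. Both $d\mu/d\mu_0$ and $v\,d\mu/d\mu_0$ are bounded uniformly in $\delta$, and the constants below do not depend on $\delta$.

Let $N$ be an even integer nearest to $\delta n^{1/(2s+q)}$. Divide the half cube into $K=N^q/2\lesssim nu_n^2$ cubes of side $1/N$. Let $\varphi_k$ be a fixed smooth bump of height one, rescaled to have support inside the $k$th cube. For small fixed $c>0$, all the functions
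$$f_\omega=cN^{-s}\sum_k\omega_k\varphi_k,\qquad\omega\in\{-1,1\}^K,$$
belong to $\mathcal C$.

Let $\hat\omega_k$ be the sign of $\varepsilon^t\varphi_k$, with ties broken by fair coins. Given the design, the variables $\varepsilon^t\varphi_k$ are independent centred Gaussians. So $\hat\omega$ is uniform and independent of the design. By Chernoff's bound their conditional variances are all $\asymp nN^{-q}$ with probability tending to one. Hence, with probability tending to one,
$$\varepsilon^tf_{\hat\omega}\gtrsim\sqrt n\,N^{q/2-s}\asymp\delta^{q/2-s}nu_n^2.\tag{3.8}$$

Let $Q_\omega$ be $\pi_1$ conditioned on $\{D(\lambda,f_\omega)\le Cu_n\}$. Put
$$\zeta_{\lambda,\omega}=z^t(\gamma-\gamma_0)+f-f_\omega,\qquad\bar\zeta_\omega=\int\sigma^{-2}\zeta_{\lambda,\omega}\,dQ_\omega .$$
We have
$$\log\frac{p_\lambda}{p_{\theta_0}}=n\log\frac{\sigma_0}\sigma-\frac{|\varepsilon|^2}2\Big(\frac1{\sigma^2}-\frac1{\sigma_0^2}\Big)+\frac{\varepsilon^t(f_\omega+\zeta_{\lambda,\omega})}{\sigma^2}-\frac{|f_\omega+\zeta_{\lambda,\omega}|^2}{2\sigma^2}.$$
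Since $|\varepsilon|^2=n\sigma_0^2+O_P(\sqrt n)$, the first two terms sum to at least $-Cnu_n^2$ on the support of every $Q_\omega$, with probability tending to one. By (3.7) and Jensen's inequality under $Q_{\hat\omega}$,
$$\log\frac{m_1}{p_{\theta_0}}\ge\frac{\varepsilon^tf_{\hat\omega}}{2\sigma_0^2}-Cnu_n^2-CY,\qquad Y=|f_{\hat\omega}|^2+\int|\zeta_{\lambda,\hat\omega}|^2dQ_{\hat\omega}+|\varepsilon^t\bar\zeta_{\hat\omega}| .$$

We claim that $EY\lesssim nu_n^2$. The first term has mean $\lesssim n\delta^{2s}N^{-2s}\asymp nu_n^2$. The second has mean $\lesssim nu_n^2$, because $\hat\omega$ is independent of the design and $d\mu/d\mu_0$ is bounded.

For the third term, $\varepsilon^t\bar\zeta_\omega$ is conditionally Gaussian with variance $V_\omega=\sum_iv(x_i)\bar\zeta_\omega(d_i,x_i)^2$. The same independence and the bound on $v\,d\mu/d\mu_0$ give $EV_{\hat\omega}\lesssim nu_n^2$. The largest of $2^K$ squared standard Gaussians has mean $\lesssim K$. By Cauchy–Schwarz, $E|\varepsilon^t\bar\zeta_{\hat\omega}|\lesssim(Knu_n^2)^{1/2}\lesssim nu_n^2$, which proves the claim.

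Finally, $\log(m_0/p_{\theta_0})\le O_P(1)$ by (2.1). Markov's inequality and (3.8) give
$$\log B_{10}\ge(c'\delta^{q/2-s}-C'/\epsilon)\,nu_n^2$$
with probability at least $1-\epsilon-o(1)$. As $s>q/2$, it remains to take $\delta$ small. □

**Remark 3.** The proof uses (3.7) only at the functions $f_\omega$, which are also bounded in the periodic Sobolev norm of order $s$. Consider the purely Gaussian series prior of Rousseau and Choi (2012), with $q=1$, the trigonometric basis and standard deviations $\asymp k^{-s-1/2}$, where $s>1/2$. It satisfies $-\log\pi_f[\|f-f_0\|_2\le u]\lesssim u^{-1/s}$ uniformly on such Sobolev balls (van der Vaart and van Zanten, 2008; Castillo, 2008). Under A2, its Bayes factor is therefore inconsistent for some smooth heteroscedastic null.

The rate in Theorem 3 is the exact boundary.

**Theorem 4.** *Given $\mathcal C$ and any $M_n\to\infty$, there is a prior $\pi_f$ such that, under A1 and A2, the conclusion of Theorem 2 holds and (3.6) holds with $M_n$ in place of $M$.*

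*Proof.* We may assume $1\le M_n\le\log n$ for large $n$. For $j\ge1$, take a $2^{-js/q}$-net of $\mathcal C$ in supremum norm, of log-cardinality $\lesssim2^j$. Replace each element by its piecewise Taylor polynomial on the cells of level $j$. If the result has a continuous version, add $2^{-js/q}\psi_{01}$ to it. Call the resulting set $\mathcal F_j$.

This set lies in a linear space of dimension $\lesssim2^j$, and its elements have $H(f)>0$ by A1. The union $\mathcal F$ of the $\mathcal F_j$ is bounded and has $u$-entropy $\lesssim u^{-q/s}$ in supremum norm.

Define $j_n$ by $2^{j_n}\le nu_n^2<2^{j_n+1}$, and choose $\kappa_j\to\infty$ with $\kappa_{j_n}\le M_n$ for large $n$. Let $\pi_f$ mix the uniform laws on the $\mathcal F_j$ with weights proportional to $\exp(-\kappa_j2^j)$.

Under $\mathcal P_0(A)$, total boundedness of $\mathcal F$ gives $\inf_{\mathcal F}\mathrm{RSS}(f)\gtrsim n$ with probability tending to one. By (2.2), $\log R(f)\lesssim|\Pi_j\varepsilon|^2$ on $\mathcal F_j$, where $\Pi_j$ has rank $\lesssim2^j$. Chebyshev's inequality, summed over $j$, gives $\sup_j2^{-j}|\Pi_j\varepsilon|^2=O_P(1)$. Lemma 2 applies with $c_j=\exp(\kappa_j2^{j-1})$.

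We turn to contraction. With probability tending to one, the maximum likelihood estimates of $\theta$ given $f$ lie in one compact set for all $f\in\mathcal F$. By A2 and the description of $p_{\theta,f}/I(f)$ in Lemma 1, the posterior mass outside a larger compact set is $o_P(1)$. So we may restrict $\theta$ to that set. There $D$ is equivalent to the Hellinger distance, and the first two moments of the one-observation log likelihood ratio are $\lesssim D^2$.

Put $\bar u_n=C\sqrt{M_n}\,u_n$ with $C$ large. The restricted model has $\bar u_n$-entropy at most $n\bar u_n^2$. The set where both moments are at most $\bar u_n^2$ has prior mass at least $e^{-n\bar u_n^2}$, as is seen from level $j_n$. Under these two conditions, Theorem 2.1 of Ghosal et al. (2000) gives Hellinger contraction at rate $\bar u_n=o(M_nu_n)$. The bounds in its proof depend only on the constants in the conditions, so they are uniform over $\mathcal C$. □

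## 4 Discussion

With the prior $\pi^*$, the Gaussian Bayes factor is a consistent lack-of-fit test over a nonparametric class of error laws, and it attains the adaptive minimax rate for all $s>q/4$. Robustness to the error law thus costs nothing in the testing rate. It does have a cost in estimation. For $s>q/2$, Theorems 3 and 4 show that the posterior contraction rate cannot be exactly minimax, though the loss can diverge arbitrarily slowly. This resembles the conflict between identification and estimation found by Yang (2005), with heteroscedasticity as the cause here.

Our results are asymptotic, and uniform in the error law for each fixed design. The prior $\pi^*$ is meant for testing and is not claimed to estimate $f$. We have not treated $s\le q/4$, designs in which $x$ has atoms, or dependent errors.

## 5 Appendix: Proof of Theorem 2

No function (3.1) has a continuous version, so A1 gives $H(f)>0$ for each of them. Put $R_{jl}=\int R\,dQ_{jl}$. By Lemma 2, it suffices to prove
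$$\sup_{j,l}\,(j+1)^{-2}R_{jl}=O_P(1)\quad\text{over }\mathcal P_0(A).\tag{5.1}$$

Let $P_Z$ be the projection onto the columns of $Z$, and put $\tilde\sigma^2=|\varepsilon|^2/n$. We have $|P_Z\varepsilon|^2=O_P(1)$. We work on the event, of probability tending to one, where $\tilde\sigma^2\asymp1$ and the eigenvalues of $Z^tZ$ are $\asymp n$.

For any fixed $j_0$, the functions of levels $j<j_0$ lie in one finite-dimensional space. By (2.2), $R(f)=O_P(1)$ uniformly over that space. We now consider $j\ge j_0$, with $j_0$ large and chosen at the end. Write
$$K=2^j,\qquad a=a_{jl},\qquad b=a/\tilde\sigma^2,\qquad t=na^2/K,$$
$$S_k=\varepsilon^t\psi_{jk},\qquad U_j=\sum_kS_k^2-|\varepsilon|^2 .$$

**Step 1: removing $\gamma$ and $\sigma$.** For $f$ as in (3.1) we have $|f|^2=na^2$. Hence
$$\mathrm{RSS}(f)=|\varepsilon-f|^2-|P_Z(\varepsilon-f)|^2\ge n\tilde\sigma^2-\Delta,$$
where
$$\Delta=2\varepsilon^tf-na^2+2|P_Zf|^2+2|P_Z\varepsilon|^2 .$$
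Since $a\le2^{-j_0/4}$, with probability tending to one $|\Delta|\le n\tilde\sigma^2/2$ for all these $f$. Use $\mathrm{RSS}(0)\le n\tilde\sigma^2$ and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. This gives
$$\log R(f)\le O_P(1)+b\sum_k\omega_kS_k-\tfrac12b^2|\varepsilon|^2+Cna^4+\Xi(\omega),\tag{5.2}$$
where
$$\Xi(\omega)=C\{(\varepsilon^tf)^2+|Z^tf|^2\}/n$$
is a nonnegative quadratic form in $\omega$. The $O_P(1)$ term is the same for all $f$, and $C$ does not depend on $j_0$.

Define
$$D_j=\frac Kn+\frac K{n^2}\sum_k\big(S_k^2+|Z^t\psi_{jk}|^2\big).$$
Then $\operatorname{tr}\Xi\lesssim tD_j$. Let $\bar e_j$ be the sum of $e_j(\cdot)$ over the coordinates of the bounded function $g\,E(z\mid x)$. A second moment computation and Parseval's identity give
$$ED_j\lesssim K/n+\bar e_j,\qquad\sum_j\bar e_j<\infty.\tag{5.3}$$

Put $\Gamma(u)=u^2/2-F(u)\ge0$ and
$$\Lambda=\sum_kF(bS_k)-\tfrac12b^2|\varepsilon|^2=\tfrac12b^2U_j-\sum_k\Gamma(bS_k).$$
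We average the exponential of (5.2) over $\omega$ in two ways. First, $\Xi(\omega)\le K\operatorname{tr}\Xi$, so
$$\log R_{jl}\le O_P(1)+\Lambda+C(D_j+a^2)Kt.\tag{5.4}$$

Second, tilt the law of $\omega$ by $\exp(b\sum_k\omega_kS_k)$. The signs remain independent, with means $\tau_k=\tanh(bS_k)$. We have $\Xi(\omega)\le2\Xi(\tau)+2\Xi(\omega-\tau)$. Let $\mathsf N$ be an independent standard Gaussian vector. If $\operatorname{tr}\Xi\le1/8$, Hoeffding's lemma gives, under the tilted law,
$$Ee^{2\Xi(\omega-\tau)}=Ee^{2\mathsf N^t\Xi^{1/2}(\omega-\tau)}\le Ee^{2\Xi(\mathsf N)}\le(1-4\operatorname{tr}\Xi)^{-1/2}\le\sqrt2 .$$
Also $\Xi(\tau)\le b^2(U_j+|\varepsilon|^2)\operatorname{tr}\Xi$ and $na^4\le D_jKt^2$. Hence, whenever $\operatorname{tr}\Xi\le1/8$,
$$\log R_{jl}\le O_P(1)+\Lambda+CtD_j\,(Kt+a^2U_j^+).\tag{5.5}$$

**Step 2: levels with $K>n/\log^2n$.** Put $\chi_j=n/(K\log^2n)$. Over these levels $\sum_j\chi_j\le2$ and $j\gtrsim\log n$. By (3.1), for all $l$,
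$$a^2\lesssim\chi_j\sqrt K/n,\qquad t\lesssim\chi_j/\sqrt K,\qquad Kt^2\lesssim\chi_j^2 .$$
The variable $U_j$ is a degenerate $U$-statistic, and
$$EU_j^2=2n(n-1)\sum_k\{E\varepsilon^2\psi_{jk}^2(x)\}^2\lesssim n^2/K .$$
By (5.3), $E(\chi_jD_j)\lesssim1$. Summing over these levels,
$$E\sum_j\max_l\,(a^2|U_j|+Kt^2D_j)\lesssim\sum_j\chi_j\le2,\qquad E\sum_j\max_l\,tD_j\lesssim\sum_jK^{-1/2}\to0 .$$
So (5.5) applies at all these levels with probability tending to one. Since $\Lambda\le b^2U_j/2$, it gives $R_{jl}=O_P(1)$ uniformly over them.

**Step 3: probability bounds for $j\ge j_0$ and $K\le n/\log^2n$.** Let $v_i=E(\varepsilon_i^2\mid d_i,x_i)\le\sqrt A$. Let $n_k$ be the number of observations in cell $k$, and let $V_k$ be the sum of their $v_i$. Put $W_j^2=\sum_kV_k^2$.

With probability tending to one, $\sum_iv_i\ge n/(2A)$ and, by Chernoff's bound, $n_k\lesssim n/K$ for every cell of every level considered. On this event $V_k\lesssim n/K$ and $W_j^2\asymp n^2/K$. We condition on such a design. Different cells are then independent.

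The variable $U_j$ is the sum over cells of the centred variables $S_k^2-\sum_{i\text{ in cell }k}\varepsilon_i^2$. Each has fourth moment $\lesssim n_k^4$. Indeed, a nonzero term in its expansion involves at most four indices, each with multiplicity at most four. Also $\operatorname{Var}U_j=2W_j^2-2\sum_iv_i^2$, which lies in $[W_j^2,2W_j^2]$ for large $n$. The Berry–Esseen theorem gives
$$P\big[U_j>W_j\sqrt{6\log j}\,\big]\le j^{-3/2}+CK^{-1/2}.\tag{5.6}$$

Choose $B$ so that $E\min(X^4,B^4)\ge2.9$ for a standard Gaussian $X$, and set
$$T_j=\sum_k\min(S_k^4,B^4V_k^2).$$
For a small fixed $c_0>0$, the cells with $V_k<c_0n/K$ contribute at most $W_j^2/100$ to $W_j^2$. On the other cells, Berry–Esseen shows that $S_k/\sqrt{V_k}$ is within $O(1/\log n)$ of $X$ in Kolmogorov distance. Thus $ET_j\ge2.8\,W_j^2$ for large $n$. Moreover $\operatorname{Var}T_j\le B^8\sum_kV_k^4\lesssim W_j^4/K$. Hence
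$$P[T_j<2.7\,W_j^2]\lesssim1/K.\tag{5.7}$$

Sum (5.6) and (5.7) over $j$, and apply Markov's inequality to $\sum_jD_j$ using (5.3). For any $\delta,\eta>0$, all large $j_0$ and then all large $n$, we obtain an event of probability at least $1-\eta$ on which
$$U_j\le W_j\sqrt{6\log j},\qquad T_j\ge2.7\,W_j^2,\qquad D_j\le\delta\tag{5.8}$$
at all levels of this step.

**Step 4: conclusion on the event (5.8).** The ratio $\Gamma(u)/u^2$ increases with $|u|$, because $F(\sqrt{\cdot}\,)$ is concave. Also $\Gamma(u)\ge u^4/13$ near zero, and $b^2V_k\lesssim t$. So there is $t_0\in(0,1]$, independent of $\delta$ and $j_0$, such that for every real amplitude $a$ with $t\le t_0$,
$$\sum_k\Gamma(bS_k)\ge b^4T_j/13\ge b^4W_j^2/5\asymp Kt^2.\tag{5.9}$$

Suppose first that $t\le t_0$. For small $\delta$ we have $\operatorname{tr}\Xi\le1/8$. Since $a^2U_j^+\lesssim Kt$, the last term of (5.5) is $\lesssim\delta Kt^2$. For small $\delta$ it is therefore at most $b^4W_j^2/80$. With $u=b^2W_j$,
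$$\log R_{jl}\le O_P(1)+\tfrac12u\sqrt{6\log j}-\tfrac3{16}u^2\le O_P(1)+2\log j .$$

Suppose now that $t>t_0$. Apply (5.9) to the amplitude $a\sqrt{t_0/t}$ and use the monotonicity of $\Gamma(u)/u^2$. This gives $\sum_k\Gamma(bS_k)\ge ct_0Kt$. By (5.4),
$$\log R_{jl}\le O_P(1)+Kt\Big\{C\sqrt{(\log j)/K}+C\delta+C2^{-j/2}-ct_0\Big\}.$$
The bracket is negative when $\delta$ is small and $j_0$ is large.

Fix $\delta$ to meet these requirements and then, given $\eta$, fix $j_0$. Combining the low levels, Step 2 and the last two bounds, the supremum in (5.1) is bounded by a constant with probability at least $1-2\eta$ for all large $n$. As $\eta$ is arbitrary, (5.1) follows. □

## References

Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*, 30:448–471.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2:1281–1299.

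Chatterjee, D., Maitra, T., and Bhattacharya, S. (2020). A short note on almost sure convergence of Bayes factors in the general set-up. *Amer. Statist.*, 74:17–20.

Chib, S. and Kuffner, T. A. (2016). Bayes factor consistency. arXiv:1607.00292.

Choi, T., Lee, J., and Roy, A. (2009). A note on the Bayes factor in a semiparametric regression model. *J. Multivariate Anal.*, 100:1316–1327.

Choi, T. and Rousseau, J. (2015). A note on Bayes factor consistency in partial linear models. *J. Statist. Plann. Inference*, 166:158–170.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.*, 64:1278–1302.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531.

Ghosal, S., Lember, J., and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, 2:63–89.

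Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.*, 12:1069–1103.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.*, 33:840–870.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica*, 69:599–631.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

McVinish, R., Rousseau, J., and Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Stat.*, 36:337–354.

Rousseau, J. and Choi, T. (2012). Bayes factor consistency in regression problems. Preprint hal-00767469.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24:2477–2498.

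van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36:1435–1463.

Walker, S., Damien, P., and Lenk, P. (2004). On priors with a Kullback–Leibler property. *J. Amer. Statist. Assoc.*, 99:404–408.

Wu, Y., Jongerling, J., and Mulder, J. (2026). Bayes factor testing of linear and nonlinear effects in additive Gaussian process regression. arXiv:2610.31025.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, 92:937–950.
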